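# The Gain Margin of Source Seeking among Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that measures only the strength of a source can reach it among obstacles by running an extremum seeking loop on a navigation function. Existing safety guarantees for this scheme rely on averaging and require a small loop gain. This work determines how large the gain can be. To do so, it constructs a Lyapunov function for the unaveraged loop. The answer depends on how the high-pass filter is started. For every planar navigation function and perturbation amplitude $\alpha\to0$, the collision-free gain margin is $\Theta(\log(1/\alpha))$ if the filter starts from the first perturbed reading, and $\Theta(1/\alpha)$ if it starts from an unperturbed one. The sufficient condition behind the second bound is explicit, holds in any dimension, and needs no inflation of the obstacles. Large gains are also faster. On a strongly convex potential, they bring the agent from distance $X\alpha$ to distance $O(\alpha)$ in $O(\sqrt{X\log X})$ periods, whereas gains in the averaging range can need order $X\log X$.

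## I. Introduction

A robot looking for a chemical or radio source often has access to a single scalar reading. Extremum seeking control (ESC) turns this reading into motion by adding a periodic perturbation to the position and correlating it with the filtered measurement [1], [2]. Obstacles can be handled by applying ESC to a navigation function [3], [4]. This was done by Dürr et al. [5] and, for the classical loop with a high-pass filter, by Angélico, Chamon, Paternain, Ribeiro, and Pappas [6].

The guarantee in [6] assumes $C\ll h\ll\omega$, where $C$ is the gain, $h$ the filter cut-off, and $\omega$ the perturbation frequency. Yet its Gazebo simulations use a gain of magnitude $200$ with $h\approx3.9$. The authors note that the robot avoids every obstacle although their hypothesis fails. This raises two questions: (i) at what gain does the agent start to collide, and (ii) is anything gained by approaching that limit?

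The available theory answers neither. Non-local results for the classical loop lower the gain as the set of initial conditions grows [7]. With a high-pass filter, the admissible gain can be made independent of the magnitude of the cost, but it still depends on its slope [8]. The quantitative bounds obtained from time-delay methods [9] or from the theory of periodic solutions [10] are regional. Higher-order averaging has been used to tune finite gains [11], but remains an expansion in a small parameter. The recent safety guarantee for barrier-based ESC [12] likewise requires a sufficiently fast perturbation. Global results under a Lipschitz gradient are known for different, Lie-bracket controllers [13]. The idea of keeping a filter state above the cost, which is important below, appears in Suttner's controller with adaptive dither [14].

This paper answers both questions for the loop of [6] without modifying it. We give a Lyapunov function that needs no separation of time scales and use it to find the order of the gain margin (Section IV). We then find the order of the settling time throughout the guaranteed range of gains (Section V).

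## II. Problem Formulation

Let $\mathcal F\subset\mathbb R^n$ be a compact free space and $\varphi$ a navigation function towards a source $p^\star\in\operatorname{int}\mathcal F$. The agent is a velocity-actuated particle at position $q$, driven by

$$
\dot p=-C\,z(\omega t)\,e,\qquad \dot\eta=h\,e,\qquad e=\varphi(q)-\eta,\qquad q=p+\alpha z(\omega t), \tag{1}
$$

where $\alpha,C,h,\omega>0$ and $\eta$ is the filter state. A solution is *collision-free* if $q(t)\in\operatorname{int}\mathcal F$ for all $t\ge0$.

There are two natural ways to start the filter. The *perturbed start* $\eta(0)=\varphi(q(0))$ uses the first reading of the loop, so that $e(0)=0$. The *unperturbed start* $\eta(0)=\varphi(p(0))$ uses a reading taken before the perturbation is applied. The two values differ by $O(\alpha)$.

Fix a level $\ell\in(0,1)$. The *gain margin* of a starting rule is the supremum of the numbers $\bar C$ such that all solutions with $C\le\bar C$, $p(0)\in\mathcal F$, and $\varphi(p(0))\le\ell$ are collision-free. Our goal is to find its order as $\alpha\to0$ with $\varphi,\ell,h,\omega$ fixed.

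## III. Technical Background

### A. Navigation Functions

We call $\varphi$ a *navigation function* if:

- it is $C^2$ on a neighborhood of $\mathcal F$ and maps $\mathcal F$ to $[0,1]$;
- within $\mathcal F$, it equals $1$ exactly on $\partial\mathcal F$;
- its critical points in $\mathcal F$ are interior and nondegenerate;
- its only local minimum is $p^\star$, where $\varphi(p^\star)=0$.

The Rimon–Koditschek potential used in [6] is the standard example, when its order is large and the obstacles are sufficiently curved [3], [4]. Only the listed properties are used here, and $\varphi$ is fixed in time.

We extend $\varphi$ to a bounded $C^2$ function on $\mathbb R^n$ with $|\nabla\varphi|\le M$ and $\|\nabla^2\varphi\|\le L$. A collision-free agent never measures the extension.

### B. Sinusoidal Extremum Seeking Control

The loop in [2], [6] uses the *circular perturbation* $z(\theta)=(\sin\theta,-\cos\theta)^T$. Unless stated otherwise, we allow any continuous, $2\pi$-periodic $z$ with zero mean, $|z|\le1$, and linearly independent components. We write $T=2\pi/\omega$ and $S=hT$.

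To see why large gains are delicate, differentiate $e$ for a smooth $z$:

$$
\dot e=-\big(h+C\nabla\varphi(q)^Tz\big)e+\alpha\nabla\varphi(q)^T\dot z .
$$

Averaging treats $C\nabla\varphi^Tz$ as a small correction. When $C|\nabla\varphi|$ is large compared with $h$, however, $e$ is amplified during a part of each period in which $z$ points downhill. Since $p$ moves along $-ez$, this pushes the agent downhill if $e<0$ and uphill if $e>0$. Safety at large gain thus depends on the sign of the error, and not only on its size.

## IV. Source Seeking with Large Gains

Define

$$
\epsilon=\frac{\alpha h}{C},\qquad w=1+\frac{\eta-\varphi(p)}{\epsilon},\qquad \Lambda(w)=w-1-\log w .
$$

On the region $w>0$, our Lyapunov function is

$$
V=\eta-\epsilon\log w=\varphi(p)+\epsilon\Lambda(w). \tag{2}
$$

Since $\Lambda\ge0$, an upper bound on $V$ is an upper bound on $\varphi(p)$.

**Proposition 1.** *Let $\varphi$ be $C^1$ and set $\rho=\varphi(q)-\varphi(p)-\alpha\nabla\varphi(p)^Tz$. For all parameter values, while $w>0$,*

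$$
\dot V=-\frac C\alpha\,\frac{e\,(e-\rho)}{w}. \tag{3}
$$

*Proof.* By (1), $\epsilon\dot w=(h+C\nabla\varphi(p)^Tz)e$. By the definitions, $e=\epsilon-\epsilon w+\alpha\nabla\varphi(p)^Tz+\rho$. Hence $h+C\nabla\varphi(p)^Tz=\frac C\alpha(e-\rho)+hw$. Substituting in $\dot V=he-\epsilon\dot w/w$ gives (3). ∎

Only the Taylor remainder $\rho$ can make $V$ increase. The gain is therefore limited by the curvature of the potential rather than by its slope. The condition we need is

$$
\alpha CL\le\tfrac14\min\{h,\ \omega/\pi\}. \tag{4}
$$

To state its consequences, let

$$
\kappa=\frac{\alpha CL}{h},\qquad \Gamma=\sqrt{|\nabla\varphi(p)|^2+L\,(V-\varphi(p))}.
$$

**Theorem 1.** *Let $\varphi:\mathbb R^n\to\mathbb R$ be any function that is bounded below and has an $L$-Lipschitz gradient. Assume (4) and $\eta(0)\ge\varphi(p(0))$. Then the solution of (1) exists and has $w>0$ for all $t\ge0$, and*

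$$
V(t')\le V(t)+\tfrac18SL\alpha^2\qquad\text{for } t\le t'\le t+T. \tag{5}
$$

*Moreover, there is a constant $K_0$, depending only on $z$ and $h/\omega$, such that whenever $\Gamma(t)\ge K_0L\alpha$,*

$$
V(t+T)\le V(t)-\frac1{K_0}\min\Big\{\frac{\alpha C}{h}\Gamma(t)^2,\ \frac{h}{CL}\Gamma(t)\Big\}. \tag{6}
$$

*Proof.* See Appendix A.

Theorem 1 places no bound on the initial position or on the gradient. Applied to a navigation function, it gives safety with the obstacles at their true size.

**Theorem 2.** *Let $\varphi$ be a navigation function. There are $\alpha_0,\kappa_0,A>0$, depending only on $\varphi$, $M$, $L$, $z$, and $h/\omega$, with the following property. Assume $\alpha\le\alpha_0$, condition (4), and*

$$
p(0)\in\mathcal F,\qquad \varphi(p(0))\le\eta(0)\le1-2M\alpha. \tag{7}
$$

*Then:*

1. *The solution is collision-free.*
2. *Eventually $p(t)$ stays within $A\alpha$ of one critical point of $\varphi$.*
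3. *If $\kappa\le\kappa_0$, that critical point is $p^\star$ for almost every $(p(0),\eta(0))$ satisfying (7).*

*Proof.* See Appendix B.

All three conclusions thus hold for gains up to order $1/\alpha$. The next theorem shows that this order is exact for the unperturbed start. It also shows that an $O(\alpha)$ change in $\eta(0)$ makes the margin exponentially smaller.

**Theorem 3.** *Consider any planar navigation function, any $\ell\in(0,1)$, any $h,\omega>0$, and the circular perturbation. As $\alpha\to0$, the gain margin is*

$$
\Theta(1/\alpha)\ \text{ for the unperturbed start},\qquad \Theta(\log(1/\alpha))\ \text{ for the perturbed start}.
$$

*Proof.* See Appendix C.

An agent that cannot take an unperturbed reading can use $\eta(0)=\varphi(q(0))+M\alpha$. This satisfies (7) when $\varphi(p(0))\le\ell$ and $\alpha$ is small.

## V. Performance Results

We now turn to question (ii). Since trajectories can linger near the saddles of a navigation function, we measure speed on potentials without obstacles.

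### A. Strongly Convex Potentials

Let $\varphi$ be $m$-strongly convex on $\mathbb R^n$, with $L$-Lipschitz gradient and minimizer $p^\star$, and use the unperturbed start. Let $\mathcal N$ be the least integer such that every solution with $|p(0)-p^\star|\le X\alpha$ satisfies $|p(t)-p^\star|\le A\alpha$ for all $t\ge\mathcal NT$.

**Theorem 4.** *Fix $z$, $h/\omega$, $L/m$, and a sufficiently large $A$. As $X\to\infty$, uniformly over the gains satisfying (4),*

$$
\mathcal N=O\Big(\kappa X+\frac{\log X}{\kappa}\Big). \tag{8}
$$

*For $\varphi=\frac L2|p-p^\star|^2$ and the circular perturbation, (8) holds with $\Theta$ in place of $O$.*

*Proof.* See Appendix D.

The potential in the second statement is the source model used in the simulations of [6]. For it, the averaging range $C|\nabla\varphi|\le h$ means $\kappa\le1/X$, which forces $\mathcal N=\Omega(X\log X)$. The best gain allowed by (4) lies far outside that range:

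$$
\kappa\asymp\sqrt{\frac{\log X}{X}},\qquad \mathcal N\asymp\sqrt{X\log X}.
$$

Beyond this value, the settling time grows in proportion to the gain.

### B. Circular Level Sets

For $\varphi=\frac L2|p-p^\star|^2$ and the circular perturbation, $\rho=L\alpha^2/2$ is constant. Replace $\varphi(p)$ by $\varphi(p)+\rho$ in the definitions of $w$ and $V$. The proof of Proposition 1 then gives $\dot V=-Ce^2/(\alpha w)$, and the sublevel sets of $V$ are compact subsets of $\{w>0\}$.

On a solution with $e\equiv0$, both $p$ and $|p-p^\star+\alpha z|$ are constant, so $p=p^\star$. By LaSalle's principle for periodic systems, $p(t)\to p^\star$ whenever $\eta(0)\ge\varphi(p(0))+L\alpha^2/2$. This holds for all $\alpha,C,h,\omega>0$.

## VI. Conclusions

This paper determined the order of the gain at which ESC on a navigation function ceases to be safe. The margin is logarithmic in $1/\alpha$ for the perturbed start and linear for the unperturbed start. On strongly convex potentials, the larger gains shorten the settling time almost quadratically.

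The model has no speed limit, and large gains command large velocities. The results therefore do not cover the saturated and sampled implementations in [6]. We also leave open whether a higher initial filter state can remove the gain limit for general navigation functions, as it does in Section V-B.

## Appendix A: Proof of Theorem 1

In all appendices, $K$ denotes positive constants that may change from line to line and never depend on $\alpha$, $C$, or the initial state. In this one, they depend only on $z$ and $h/\omega$.

Use the time $\tau=ht$, in which $z$ has period $S$, and write a prime for $d/d\tau$. Set

$$
G=\frac Ch\nabla\varphi(p),\quad u=1+G^Tz,\quad y=\frac e\epsilon,\quad r=\frac\rho\epsilon,\quad b=\min\Big\{\frac14,\frac1{2S}\Big\}.
$$

Condition (4) says $\kappa\le b$, and we have $\epsilon\kappa=L\alpha^2$. The loop and (3) become

$$
y=u-w+r,\quad w'=uy,\quad p'=-\alpha zy,\quad \eta'=\epsilon y,\quad V'=-\epsilon\,\frac{y(y-r)}w. \tag{9}
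$$

Since the gradient is $L$-Lipschitz,

$$
|r|\le\frac\kappa2,\qquad |G(\tau_2)-G(\tau_1)|\le\kappa\int_{\tau_1}^{\tau_2}|y|. \tag{10}
$$

The hypothesis gives $w(0)\ge1$. We use only $w(0)\ge b$, and the initial phase of $z$ plays no role.

**Step 1: $w$ stays above $b/2$.** Suppose $\tau_1$ is the first time at which $w=b/2$, and let $\tau_0$ be the last earlier time at which $w=b$. On $[\tau_0,\tau_1]$ we have $|w-r|\le B:=3b/2$. Since $w'=u^2-u(w-r)$,

$$
w'\ge-\frac{B^2}4\qquad\text{and}\qquad w'\ge\frac{u^2-B^2}2. \tag{11}
$$

The first inequality gives $\tau_1-\tau_0\ge8/(9b)>S$.

Let $\langle\cdot\rangle$ denote the mean over $[\tau_1-S,\tau_1]$. As $w(\tau_1)\le w(\tau_1-S)$, the second inequality gives $\langle u^2\rangle\le B^2$. Hence $\langle|u|\rangle\le B$ and $\langle|y|\rangle\le2B$. By (10), $|G-G(\tau_1)|\le2\kappa SB\le B$ on this interval. Since $z$ has zero mean, $\langle u\rangle\ge1-B$. Thus $1\le2B\le3/4$, a contradiction.

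**Step 2: existence and (5).** By (9), (10), and Step 1,

$$
\frac{V'}\epsilon\le\frac{r^2}{4w}\le\frac\kappa8,\qquad \frac{V'}\epsilon\le-\frac{y^2}{2w}+\frac{\kappa^2}{4b}. \tag{12}
$$

The first bound gives (5). On a bounded time interval, $V$ is bounded above and $\varphi$ is bounded below, so $w$ is bounded by (2). The second bound shows that $\int y^2/w$ is finite there. Hence $\int|y|$ is finite, $(p,\eta)$ stays bounded, and the solution is global.

**Step 3: dissipation over a period.** Let $I$ be an interval of length $S$, and let the subscript $0$ denote values at its left end. Put

$$
D=\int_I\frac{y^2}w,\qquad Y=\int_I|y|,\qquad E=|G_0|^2+\kappa\Lambda(w_0)=\Big(\frac{C\,\Gamma_0}h\Big)^2 .
$$

We claim that

$$
E\le K(\kappa^2+D+\kappa^2D^2). \tag{13}
$$

On $I$ we have $|G-G_0|\le\kappa Y$. Integrating $w-1=G^Tz+r-y$ and using $\int_Iz=0$ gives

$$
\Big|\int_I(w-1)\Big|\le K(\kappa+Y). \tag{14}
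$$

By Cauchy–Schwarz, $Y^2\le D\int_Iw\le KD(1+Y)$. Therefore

$$
Y\le K(\sqrt D+D),\qquad \min\{Y^2,1\}\le KD. \tag{15}
$$

In particular, $\kappa Y$ and $\kappa^2Y^2$ are both bounded by the right side of (13).

For each unit vector $a$, the function $a^Tz$ is nonzero with zero mean, so its minimum is negative. By compactness and uniform continuity, there are $\sigma,d>0$ such that, for every $a$ and $I$, we have $a^Tz\le-\sigma$ on a subinterval of $I$ of length $d$. We bound $|G_0|^2$ in three cases.

*Case (a): $\kappa Y\ge\sigma|G_0|/4$.* Then $|G_0|^2\le K\kappa^2Y^2$.

*Case (b): $\kappa Y<\sigma|G_0|/4$ and $|G_0|\ge4/\sigma$.* On a subinterval $J$ of length $d$, we have $u\le-\sigma|G_0|/2\le-2$. There $|r|\le\min\{w,|u|\}$, so $y\le u$ and $y\le-w$. It follows that $w'\ge u^2\ge\sigma^2|G_0|^2/4$ on $J$, and

$$
D\ge\int_Jw\ge\frac{\sigma^2d^2|G_0|^2}8 .
$$

*Case (c): $|G_0|<4/\sigma$.* If $Y\ge1$, then $|G_0|^2\le KD$ by (15). If $Y<1$, then $|u|\le K$ and $|w-w_0|\le KY$ on $I$. Multiply $y=1-w+G^Tz+r$ by $z$ and integrate. The constant $1-w_0$ drops out, leaving

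$$
\Big|\Big(\int_Izz^T\Big)G_0\Big|\le K(\kappa+Y).
$$

The matrix is positive definite, so $|G_0|^2\le K(\kappa^2+D)$ by (15).

It remains to bound $\kappa\Lambda(w_0)$. By (14), $|w-1|\le K(\kappa+Y)$ at some point of $I$. The variation of $w$ on $I$ is at most $(1+|G_0|+\kappa Y)Y$. Also, $\Lambda(w)\le K|w-1|$ for $w\ge b/2$. Hence

$$
\kappa\Lambda(w_0)\le K\big(\kappa^2+\kappa Y+|G_0|^2+\kappa^2Y^2\big),
$$

which completes the proof of (13).

**Step 4: conclusion.** By (12), the change of $V$ over $I$ satisfies

$$
\Delta V\le-\tfrac12\epsilon D+K\epsilon\kappa^2. \tag{16}
$$

The condition $\Gamma_0\ge K_0L\alpha$ means $E\ge K_0^2\kappa^2$. For large $K_0$, (13) then gives

$$
D\ge\frac1K\min\Big\{E,\frac{\sqrt E}\kappa\Big\}\ge\frac{K_0}K\kappa^2,
$$

with $K$ independent of $K_0$. Enlarging $K_0$, we obtain

$$
D\ge\kappa^2\quad\text{and}\quad\Delta V\le-\tfrac14\epsilon D\qquad\text{whenever }\Gamma_0\ge K_0L\alpha. \tag{17}
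$$

Since $\epsilon E=\alpha C\,\Gamma_0^2/h$ and $\epsilon\sqrt E/\kappa=h\Gamma_0/(CL)$, this proves (6). ∎

## Appendix B: Proof of Theorem 2

Constants may now depend on $\varphi$, $M$, and $L$, and $\alpha$ is small. Call an integer $j\ge0$ *slow* if $\Gamma(jT)<K_0L\alpha$. The critical points in $\mathcal F$ are nondegenerate and finite in number. So if $j$ is slow and $p(jT)\in\mathcal F$, there is a critical point $x_j$ with

$$
|p(jT)-x_j|\le K\alpha,\qquad |V(jT)-\varphi(x_j)|\le K\alpha^2. \tag{18}
$$

**Part 1.** Let $c^\star<1$ be the largest critical value. While $p$ stays in $\mathcal F$, induction on $j$ using (5), (6), and (18) gives

$$
\varphi(p(t))\le V(t)\le\max\{V(0),c^\star\}+K\alpha^2 .
$$

Since $w(0)\ge1$, we have $V(0)\le\eta(0)\le1-2M\alpha$. Thus $\varphi(p(t))<1-M\alpha$. The closed ball of radius $\alpha$ about $p(t)$ therefore misses $\partial\mathcal F$. Hence $p$ never leaves $\mathcal F$, and $q$ stays in its interior.

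For later use, note that this argument needs only $p\in\mathcal F$, $w\ge b$, and $V\le1-2M\alpha$ at the initial time.

**Part 2.** There are infinitely many slow indices, because $V\ge0$ and every other period lowers $V$ by a fixed amount. Let $j<j'$ be consecutive slow indices, and let $D_i,Y_i$ refer to the $i$-th period. By (16)–(18),

$$
\frac\epsilon4\sum_{i=j}^{j'-1}D_i\le\varphi(x_j)-\varphi(x_{j'})+K\alpha^2 .
$$

For small $\alpha$, the critical values $\varphi(x_j)$ are therefore nonincreasing, and so eventually constant. From then on, the sum is at most $K\alpha^2/\epsilon\le K\kappa$.

For $j<i<j'$, (17) gives $\sqrt{D_i}\le D_i/\kappa$. By (15), the distance traveled by $p$ between $jT$ and $j'T$ is at most

$$
\alpha\sum_iY_i\le K\alpha\Big(\sqrt{D_j}+\frac1\kappa\sum_iD_i\Big)\le K\alpha .
$$

Hence $x_j$ is eventually a single point $x$, and $p$ stays within $K\alpha$ of it. Then $|\varphi(q)-\varphi(x)|\le K\alpha^2$. Since $\dot\eta=h(\varphi(q)-\eta)$, the state eventually stays in a box

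$$
\mathcal B_x=\{|p-x|\le A\alpha,\ |\eta-\varphi(x)|\le A\alpha^2\}.
$$

**Part 3.** Let $x\ne p^\star$. Then $H=\nabla^2\varphi(x)/L$ is invertible and $v^THv<0$ for some $v$. We show that the closed set $\Sigma$ of initial states whose solutions never leave $\mathcal B_x$ has measure zero.

Write $p=x+\alpha P$ and $\eta=\varphi(x)+L\alpha^2N$. With $\bar e=e/(L\alpha^2)$, the loop is $P'=-\kappa z\bar e$, $N'=\bar e$. In $\mathcal B_x$, the quantities $P,N,\bar e$ are bounded. Let $\tilde z$ be the periodic solution of $\tilde z'=z-\tilde z$, and set

$$
\chi=N-\tfrac12P^THP-\tilde z^THP .
$$

For two solutions starting in $\Sigma$, let $\xi=P_1-P_2$, $\mu=\chi_1-\chi_2$, and $\bar P=(P_1+P_2)/2$. Then $\mu=N_1-N_2-(\bar P+\tilde z)^TH\xi$. Continuity of the Hessian gives

$$
\bar e_1-\bar e_2=(H\tilde z'+\vartheta)^T\xi-\mu,
$$

where $\vartheta\to0$ uniformly as $\alpha\to0$. Put $\lambda=\kappa+\sup|\vartheta|$ and $\Xi=|\xi|+|\mu|$. Since $\bar P'=O(\kappa)$,

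$$
\xi'=-\kappa z\big((H\tilde z'+\vartheta)^T\xi-\mu\big),\qquad \mu'=-\mu+O(\lambda\Xi).
$$

Integrating over one period yields

$$
\xi^+=\xi-\kappa WH\xi+O(\kappa|\mu|+\kappa\lambda\Xi),\qquad \mu^+=\exp(-S)\,\mu+O(\lambda\Xi),
$$

where $W=\int_0^Sz\,\tilde z'^T$. Because $z=\tilde z+\tilde z'$, we have $a^TWa=\int_0^S(a^T\tilde z')^2$. This is positive for $a\neq0$, since $a^Tz$ is not constant.

For a weight $\beta\ge1$, the form $\mathcal Q=\xi^TH\xi+\beta\kappa\mu^2$ thus satisfies

$$
\frac{\mathcal Q^+-\mathcal Q}\kappa\le-\frac{|\xi|^2}K+K|\xi||\mu|-\beta\big(1-\exp(-2S)\big)\mu^2+K\beta\lambda\Xi^2 .
$$

Choose $\beta$ large, and then $\kappa_0$ and $\alpha_0$ small. We obtain $\mathcal Q^+\le\mathcal Q-\kappa\Xi^2/K$. Since $\mathcal Q$ is bounded, $\Xi\to0$ along the periods. So $\mathcal Q$ decreases to zero and must be nonnegative initially.

In the coordinates $(P,\chi)$, the set $\Sigma$ therefore meets each line parallel to $(v,0)$ at most once. By Fubini's theorem it is null. The flow over $j$ periods is a $C^1$ diffeomorphism onto its image, so the preimage of $\Sigma$ under it is null too. Taking the union over $j$ and $x\ne p^\star$ finishes the proof. ∎

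## Appendix C: Proof of Theorem 3

Constants may now also depend on $\ell$, $h$, and $\omega$.

**Unperturbed start, lower bound.** For small $\alpha$, (7) holds. By Theorem 2, every gain satisfying (4) is safe.

**Unperturbed start, upper bound.** The minimum is unique and nondegenerate, so there is $m>0$ with $\varphi(x)\ge\frac m2|x-p^\star|^2$ on $\mathcal F$. Start at $p(0)=p^\star$, so that $\eta(0)=0$, and suppose that $q$ stays in $\mathcal F$.

The vectors $z(0)$ and $z'(0)$ are independent. We can thus choose a unit vector $a$ and $\delta,\tau_*>0$, depending only on $h/\omega$, such that $s=a^Tz$ satisfies

$$
s\ge\delta,\qquad s'+s\le-2\delta\qquad\text{on }[0,\tau_*].
$$

Put $\gamma=\alpha Cm/h$, $Q=a^T(q-p^\star)/\alpha$, and $N=\eta/(m\alpha^2)$. Then

$$
Q'=s'-\gamma sN',\qquad N'\ge Q^2/2-N,\qquad N\ge0 .
$$

The function $\gamma sN+Q-s$ vanishes at $\tau=0$ and has derivative $\gamma s'N\le0$. Hence $\gamma sN\le s-Q$ on $[0,\tau_*]$. If $\gamma\delta^2\ge1$, then $|Q|\le\delta+\gamma\delta Q^2/4$, and so

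$$
Q'\le s'+s-Q-\frac{\gamma\delta}2Q^2\le-\delta\Big(1+\frac\gamma4Q^2\Big).
$$

Thus $\arctan(\sqrt\gamma\,Q/2)$ decreases at rate at least $\delta\sqrt\gamma/2$. This is impossible on $[0,\tau_*]$ once $\delta\sqrt\gamma\,\tau_*\ge2\pi$. Every gain $C\ge K/\alpha$ therefore produces a collision.

**Perturbed start, upper bound.** Let $v=(1,1)^T/\sqrt2$ and $\sigma=\ell/(2\operatorname{diam}\mathcal F)$. Let $q_0$ minimize $\varphi(x)-\sigma v^Tx$ over $\mathcal F$. Comparison with $p^\star$ gives $\varphi(q_0)\le\ell/2$. So $p(0)=q_0-\alpha z(0)$ is an allowed initial position for small $\alpha$.

Suppose that $q$ stays in $\mathcal F$, and define

$$
f=\sigma v^T(q-q_0)-(\eta-\eta(0)).
$$

Then $f(0)=0$, and $e\ge f$ by the choice of $q_0$. For $0\le t\le t_*:=\pi/(12\omega)$, the function $s=v^Tz=\sin(\omega t-\pi/4)$ satisfies $s\le-1/2$ and $\dot s\ge\omega/2$. Moreover,

$$
\dot f=\sigma\alpha\dot s+(-\sigma Cs-h)\,e .
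$$

If $C\ge4h/\sigma$, the coefficient of $e$ is at least $\sigma C/4$. By comparison,

$$
f(t)\ge\frac{2\alpha\omega}C\big(\exp(\sigma Ct/4)-1\big)\ge0\qquad\text{on }[0,t_*].
$$

Hence $e\ge0$, so $\eta\ge\eta(0)$ and $f\le\sigma\operatorname{diam}\mathcal F<1$. The two bounds on $f(t_*)$ are incompatible when $C\ge K\log(1/\alpha)$.

**Perturbed start, lower bound.** Assume $C\le c\log(1/\alpha)$, where $c>0$ is a small constant. Then $\kappa=O(\alpha\log(1/\alpha))$, so (4) holds for small $\alpha$. Put $g=2+CM/h$, so that $|u|+|r|\le g$. Since $y(0)=0$, also $|w(0)|\le g$.

Let $\tau_1\in[0,\infty]$ be the first time at which $w\ge b$. We show that $\tau_1\le Kg$ and that $p$ barely moves before $\tau_1$.

As long as $\kappa\int_0^\tau|y|\le1/4$, (10) gives $|G-G(0)|\le1/4$. In that case

$$
\int_{\tau'}^\tau u\ge\tfrac34(\tau-\tau')-Sg\qquad\text{for }0\le\tau'\le\tau .
$$

Since $w'=-uw+u(u+r)\ge-uw-\kappa^2$, variation of constants gives

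$$
w(\tau)\ge-\exp(Sg)\big(g\exp(-3\tau/4)+2\kappa^2\big). \tag{19}
$$

Before $\tau_1$, it follows that $|y|\le g+|w|\le\exp(Kg)$. For small $c$, this is $O(\alpha^{-1/2})$. So up to $\tau_1$, and over any time span $O(g)$, both $\kappa\int|y|$ and $\alpha\int|y|$ tend to zero with $\alpha$. By continuity, (19) remains valid over that span, and $p$ moves by $o(1)$.

By (19), $w\ge-b$ from some time $\tau_0\le Kg$ on, within that span. Let $\tau_2-\tau_0$ be the least multiple of $S$ that is at least $3$, and suppose $\tau_1>\tau_2$. On $[\tau_0,\tau_2]$ we have $|w-r|\le3/8$, and the mean of $u$ is at least $3/4$. As in (11),

$$
w(\tau_2)-w(\tau_0)\ge\frac32\Big(\frac9{16}-\frac9{64}\Big)>\frac12\ge2b .
$$

This contradicts $|w|\le b$. Hence $\tau_1\le Kg$.

Either $\tau_1=0$ or $w(0)<b=w(\tau_1)$. In both cases,

$$
\epsilon\Lambda(w(\tau_1))\le K\epsilon|w(0)-1|=K|\varphi(q(0))-\varphi(p(0))|\le K\alpha .
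$$

Thus no collision occurs up to $\tau_1$, and $V(\tau_1)\le\ell+o(1)$. Part 1 of Appendix B applies from $\tau_1$ on. ∎

## Appendix D: Proof of Theorem 4

Constants here depend only on $z$, $h/\omega$, $L/m$, and $A$.

**Upper bound.** Let $U=(V-\varphi(p^\star))/(L\alpha^2)$, so that $U(0)\le X^2/2$. Strong convexity gives $|\nabla\varphi(p)|^2\ge2m(\varphi(p)-\varphi(p^\star))$, and hence $\Gamma^2\ge mL\alpha^2U$. By (6), whenever $U\ge K_1:=K_0^2L/m$,

$$
U(t+T)\le U(t)-\frac1K\min\Big\{\kappa U(t),\ \frac{\sqrt{U(t)}}\kappa\Big\}.
$$

Each such period lowers either $\log U$ by $\kappa/K$ or $\sqrt U$ by $1/(K\kappa)$. So $U$ falls below $K_1$ within $O(\kappa X+\kappa^{-1}\log X)$ periods. Combining the same inequality with (5) gives

$$
U(t')\le\max\{U(t),K_1\}+S/4\qquad\text{for all }t'\ge t. \tag{20}
$$

Finally, $|p-p^\star|^2\le2L\alpha^2U/m$. This proves (8) whenever $A^2\ge2(L/m)(K_1+S/4)$.

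**Lower bound.** Take $p^\star=0$, $\varphi=\frac L2|p|^2$, and the circular perturbation. By (20), $|p(t)|\le2|p(0)|$ for all $t$ whenever $|p(0)|/\alpha$ is large.

First start at $|p(0)|=R:=X\alpha$. Since $|z|=1$,

$$
\frac{d}{dt}(p^Tz)=p^T\dot z-\frac Ch\dot\eta .
$$

So $\eta$ changes by at most $KhR/C$ over any interval of length at most $T$. Therefore

$$
\eta(t)\ge\tfrac12LR^2-K(\mathcal N+1)hR/C\qquad\text{for }t\le(\mathcal N+1)T .
$$

On $[\mathcal NT,(\mathcal N+1)T]$ we have $\varphi(q)\le\frac12L(A+1)^2\alpha^2$. Integrating $\dot\eta=h(\varphi(q)-\eta)$ over this period shows that, at some time in it,

$$
\eta\le\tfrac12L(A+1)^2\alpha^2+KhR/C .
$$

For large $X$, the last two displays give

$$
\mathcal N+2\ge\frac{CLR}{Kh}=\frac{\kappa X}K. \tag{21}
$$

If $\kappa\ge X^{-1/4}$, then $\kappa X$ is the dominant term in (8), and (21) suffices.

Otherwise, start at $|p(0)|=\alpha X^{1/8}$. Here $G=\kappa p/\alpha$, so $|G|\le1/2$ and $u\ge1/2$ at all times when $X$ is large. Also $r=\kappa/2$ is constant. With $\nu=w-1-r$, (9) gives

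$$
y=G^Tz-\nu,\qquad \nu'=uy,\qquad G'=-\kappa zy .
$$

Initially $|\nu|=\kappa/2<2|G|$. While $|\nu|\le2|G|$, we have $|G|'\ge-3\kappa|G|$, so $G\ne0$. At a time when $|\nu|=2|G|$,

$$
|\nu|'\le-\tfrac12|G|<-6\kappa|G|\le2|G|',
$$

because $\kappa<1/12$ for large $X$. Hence $|\nu|\le2|G|$ for all time, and

$$
A\alpha\ge|p(\mathcal NT)|\ge\alpha X^{1/8}\exp(-3\kappa S\mathcal N).
$$

This gives $\mathcal N\ge\log X/(K\kappa)$, which together with (21) proves the lower bound. ∎
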